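# Initialization Leaves an Intercept: A Lower Bound for Benign Overfitting in Two-Layer ReLU CNNs with Fully Trainable Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network overfits benignly when it drives the training loss to zero and still classifies fresh data correctly. For two-layer ReLU convolutional networks (CNNs) on signal–noise data with a frozen output layer, this occurs once $n\|\mu\|^4\gg\sigma_p^4d$. Shang, Meng, Cao and Zou (2024) state that training a sufficiently large output layer changes this threshold only by logarithmic factors, and they ask for a tighter bound. We show that under their assumptions the change can be polynomial. In a wide network, the trained output layer and the random hidden initialization together form an intercept that follows the label imbalance of the sample. We compute this intercept, with its leading constant, over any polynomial training horizon. It adds a term to the threshold, which can rise to $n^3\|\mu\|^4=\tilde\Theta(\sigma_p^4d^2)$. Below that level, the $\sqrt n$ fluctuation of the label counts makes the test error tend to $1/2$. In an explicit example, benign overfitting returns if the output layer is frozen or if $\tilde O(\sqrt n)$ training examples are discarded.

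## 1 Introduction

Over-parameterized models often interpolate their training data and generalize anyway (Bartlett et al., 2020). A standard setting for studying this in neural networks gives each of $n$ inputs a signal patch $y\mu\in\mathbb R^d$ and a Gaussian noise patch of scale $\sigma_p$ (Cao et al., 2022). For ReLU CNNs with a frozen output layer, Kou et al. (2023) located the transition between benign and harmful overfitting at $\|\mu\|^2/\sigma_p^2\asymp\sqrt{d/n}$.

Shang et al. (2024) train both layers, starting from hidden weights of scale $\sigma_0$ and output weights equal to $v_0$. They identify the critical scale
$$\tilde v=n^{1/4}\sigma_p^{-1/2}d^{-1/4}m^{-1/2},$$
where $m$ is the width. For $v_0\gtrsim\tilde v$ they state the threshold of Kou et al., and for $v_0\lesssim\tilde v$ they state the threshold $\|\mu\|^2/\sigma_p\asymp1/(mv_0^2)$. Both are given up to logarithmic factors, and neither involves $\sigma_0$.

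We show that no such bound holds throughout their parameter range. Their assumptions make the initial filters negligible on the *training* noise. On a *fresh* noise patch, however, the learned part of a filter is attenuated by $\sqrt{n/d}$ and the initial part is not. Since ReLU has positive mean, the initial filters then act as a constant feature. The output weights of the slightly larger class grow slightly more, so this feature does not cancel between the two logits.

### 1.1 Our Main Results

**Theorem 1.1 (Informal).** Consider a wide network, with $\sigma_0$ in the range of Condition 3.1 and a random signal position. Let $\beta=\sigma_0\sqrt n\,\tilde v^2/\max\{v_0,\tilde v\}^3$ if the output layer is trained, and $\beta=0$ if it is frozen. Gradient descent fits the training set, and over any polynomial horizon the following hold.

- The threshold between benign and harmful overfitting is
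$$\frac{\|\mu\|^2}{\sigma_p^2}=\tilde\Theta\left(\sqrt{\frac dn}+\frac{\beta d}{n^{3/2}}\right).$$
- Suppose the second term dominates and the signal is below it. Then the network outputs the majority label among the training examples that have the same patch order as the test input, and its test error tends to $1/2$.

The assumptions of Shang et al. allow $\beta=1/\mathrm{polylog}(n)$ and require $d\gg n^2$. At this value of $\beta$, the second term is $\tilde\Theta(\sqrt d/n)$ times the first. Corollary 3.4 gives explicit counterexamples to the benign statements of both of their main theorems.

### 1.2 Additional Related Works

**Intercepts in high-dimensional linear models.** The closest earlier phenomenon concerns the support vector machine with a free intercept. It assigns every new point to the larger class when the squared distance between the class means is below $\sigma_p^2d\,|1/n_+-1/n_-|$ (Hall et al., 2005; Nakayama et al., 2017). Substituting $|n_+-n_-|\asymp\sqrt n$ gives the same scale $d/n^{3/2}$. In contrast, appending a unit constant coordinate leaves the usual sufficient condition unchanged for isotropic noise (Kondo, 2025). High-dimensional inner-product kernels also contain a constant component (El Karoui, 2010). Our network has no bias parameter, and its active training preactivations grow far beyond their initial size. The new content is that an intercept emerges in this setting, together with its exact strength.

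**Benign overfitting and initialization in neural networks.** Frei et al. (2022) and Karhadkar et al. (2024) treat leaky activations with a fixed output layer. Xu and Chen (2025) study class-dependent noise, and Yeom et al. (2026) study the initialization scale on Gaussian mixtures. Francazi et al. (2024) observed that the nonzero mean of ReLU can make an *untrained* network favor one class. In our setting that effect averages out over the width, and training creates the bias.

**Techniques.** We use the signal–noise decomposition of Cao et al. (2022), the persistence of activation patterns from Kou et al. (2023), and the loss-ratio argument of Chatterji and Long (2021). Our reference dynamics are a continuous form of the intertwined sequences of Shang et al. (2024). The symmetrization in Appendix D.2 resembles those of Kou et al. and Karhadkar et al.

## 2 Problem Setup

**Definition 2.1 (Data model).** Fix $\mu\in\mathbb R^d\setminus\{0\}$ and let $\Pi=\mathrm{Id}-\mu\mu^\top/\|\mu\|^2$. Draw independently a uniform label $y\in\{\pm1\}$, a noise vector $\xi\sim\mathcal N(0,\sigma_p^2\Pi)$, and a uniform noise position $q\in\mathcal P$. Set $x^{(q)}=\xi$ and $x^{(3-q)}=y\mu$. The *random-position model* has $\mathcal P=\{1,2\}$, and the *fixed-position model* has $\mathcal P=\{2\}$.

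Shang et al. define the first model and carry out their calculations in the second. We treat both.

**CNN model.** With $\sigma(s)=\max\{s,0\}$ and the convention $\sigma'(0)=1$, the network is
$$f(x)=\sum_{j=\pm1}j\sum_{r=1}^m\sum_{p=1}^2v_{j,r,p}\,\sigma(\langle w_{j,r},x^{(p)}\rangle).$$

**Initialization and gradient descent.** The filters start as independent $\mathcal N(0,\sigma_0^2\mathrm{Id})$ vectors, and every output weight starts at $v_0>0$. We run gradient descent with step size $\eta$ on $\frac1n\sum_i\log(1+e^{-y_if(x_i)})$. Both layers are updated unless the output layer is said to be frozen. The test error at step $t$ is $\mathrm{err}(t)=\mathbb P(yf(x)<0)$.

**Normalized parameters.** Let
$$v_*=\max\{v_0,\tilde v\},\qquad u_0=v_0/v_*,\qquad\lambda=(\tilde v/v_*)^4.$$
For a frozen output layer, set instead $v_*=v_0$, $u_0=1$ and $\lambda=0$. In all cases $\max\{u_0,\lambda\}=1$. Define
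$$\kappa=mv_*\sigma_0\sigma_p\sqrt d,\qquad\beta=\lambda\kappa,\qquad\theta=\frac{n\|\mu\|^2}{\sigma_p^2d},\qquad h=\frac{\eta mv_*^2\sigma_p^2d}{n},\qquad\tau=ht.$$
The effective signal strength is $\theta_*=\theta$ in the random-position model and $\theta_*=u_0^2\theta$ in the fixed-position model.

**Imbalance.** A *group* is a pair $I=(j,q)\in\{\pm1\}\times\mathcal P$. Let $\phi_I$ be the fraction of training examples with $(y_i,q_i)=I$, and let
$$\phi_0=\frac1{2|\mathcal P|},\qquad\omega=\max_I|\phi_I-\phi_0|,\qquad\delta_q=\phi_{(+1,q)}-\phi_{(-1,q)}.$$

**Notations.** Let $L=\log n$. We write $X\lesssim Y$ or $X=\tilde O(Y)$ if $|X|\le L^CY$ for an absolute constant $C$ and all large $n$. The exponent $C$ does not depend on the constants $A$ and $K$ below, although the required size of $n$ may. The symbol $\operatorname{av}$ denotes an average.

## 3 Main Results

**Condition 3.1.** For a fixed $K$ and a sufficiently large fixed $A$:

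1. The signal satisfies $\theta\le L^{-A}$.
2. The width satisfies $\max\{n^2,d/n\}\le m\le n^K$.
3. The initialization satisfies $L^An/\sqrt d\le\kappa\le L^{-A}u_0$.
4. The step size satisfies $h\le1/n$.

Item 1 and the upper bound in item 3 are assumptions of Shang et al., with larger powers of the logarithm. Up to logarithms, the lower bound in item 3 excludes only cases in which $\beta d/n^{3/2}\le\sqrt{d/n}$.

The results use one scalar differential equation. For $\phi\in[1/5,3/5]$, let $M(\phi,\tau)$ solve
$$\partial_\tau M=\frac{Q(M)}{2(1+e^M)},\qquad M(\phi,0)=0,\qquad Q(s)=\sqrt{u_0^4+8\lambda\phi s^2}.\tag{1}$$
Put $U=\sqrt{(u_0^2+Q(M))/2}$ and $\Gamma=\int_0^\tau(1+e^M)^{-1}$. We will see that $M$ is the training margin and $v_*U$ is the output weight of a group of relative size $\phi$. Evaluating at $\phi=\phi_0$, define
$$\Lambda=\frac{\kappa}{\sqrt{2\pi}}\,\partial_\phi U,\qquad S=\begin{cases}\theta M&\text{(random position)},\\ \theta u_0^2\Gamma/2&\text{(fixed position)}.\end{cases}$$

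**Theorem 3.2 (Test output).** Assume Condition 3.1, and fix any training labels and positions with $\omega\le L^{-A}$. With probability at least $1-n^{-10}$ over the training noise and the initialization, the following hold for all $t$ with $L^2\le\tau\le n^K$.

- **Convergence.** Every training example is classified correctly, and the training loss is $O(L/\tau)$.
- **Expansion.** For each test label $y$ and noise position $q$, with probability at least $1-n^{-10}$ over the test noise,
$$f(x)=yS+\Lambda\delta_q+\tilde O(\mathcal E),\qquad\mathcal E=\sqrt{n/d}+\beta/n+L^{-A}(\theta_*+\beta\omega).$$
- **Coefficients.** We have $\theta_*/4\le S\lesssim\theta_*$ and $\beta/21\le\Lambda\lesssim\beta$.

The term $\Lambda\delta_q$ is the intercept. For an i.i.d. sample, $\delta_q$ has order $n^{-1/2}$, which gives the following phase transition.

**Theorem 3.3 (Threshold).** Assume Condition 3.1 and an i.i.d. training sample. There is an absolute constant $C$ such that each statement below holds with probability $1-o(1)$.

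- **Benign overfitting.** If $\theta_*\ge L^C(\sqrt{n/d}+\beta/\sqrt n)$, then $\mathrm{err}(t)\le n^{-10}$ for all $L^2\le\tau\le n^K$.
- **Harmful overfitting.** If $\theta_*\le L^{-2C}(\sqrt{n/d}+\beta/\sqrt n)$, then $\mathrm{err}(t)\ge1/4-o(1)$ at all these times. If also $\beta\ge L^Cn/\sqrt d$, then $\mathrm{err}(t)=1/2+O(n^{-10})$.
- **Critical window.** If $\beta\ge L^Cn/\sqrt d$, then at any deterministic time in this range,
$$\mathrm{err}(t)=\frac{\#\{q\in\mathcal P:\Lambda|\delta_q|>S\}}{2|\mathcal P|}+O(n^{-10}).$$

In the critical window the test error does not concentrate. For example, suppose $\sqrt nS/\Lambda\to s$ in the random-position model. Then the error converges in law to $\frac14\mathrm{Binomial}(2,2\Phi(-\sqrt2s))$, where $\Phi$ is the standard normal distribution function.

**Corollary 3.4 (Counterexample).** Fix $|\alpha|\le1/20$ and $K\ge3$, and let
$$\sigma_p=1,\quad d=m=n^3,\quad\|\mu\|^2=n^{5/4},\quad v_0=n^{-2+\alpha},\quad\sigma_0=L^{-A-1}n^{-5/2-|\alpha|},\quad\eta=n^{-4}.$$
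These parameters satisfy the main condition of Shang et al. (2024, Section 3). They also satisfy, by a polynomial factor, the benign hypothesis of their large-initialization theorem if $\alpha\ge0$ and that of their small-initialization theorem if $\alpha\le0$. In either position model, with probability $1-o(1)$, the following hold for all $L^2\le\tau\le n^K$.

1. With both layers trained, $\mathrm{err}(t)=1/2+o(1)$.
2. With the same data and initialization and a frozen output layer, $\mathrm{err}(t)=o(1)$.
3. With both layers trained, after discarding at most $4L\sqrt n$ examples to equalize the groups, $\mathrm{err}(t)=o(1)$.

A systematic imbalance does more harm. Take $v_0=\tilde v$, $\kappa=\omega=L^{-A}$, and $\delta_q=2\omega$ for all $q$. Theorem 3.2 then gives test error $1/2+o(1)$ whenever $\theta\le L^{-2A-C}$, which is the whole low-signal range up to logarithmic factors. The frozen network is unaffected, since its $\Lambda$ is zero.

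**Comparison with prior works.** The table assumes $\sigma_p=1$ and, for trained output layers, $v_0\ge\tilde v$. Logarithmic factors are omitted.

| Work | Output layer | Threshold for $\lVert\mu\rVert^2$ |
|---|---|---|
| Kou et al. (2023) | frozen | $\sqrt{d/n}$ |
| Shang et al. (2024), as stated | trained | $\sqrt{d/n}$ |
| Theorem 3.3 | trained | $\sqrt{d/n}+\beta d/n^{3/2}$ |

In the fixed-position model, the relation $\theta_*\asymp\sqrt{n/d}$ reproduces both thresholds of Shang et al., so the term $\beta/\sqrt n$ is what their statements miss. Their test error analysis bounds $\|w^{(0)}_{j,r}\|$ by $\frac32\sigma_0^2d$, which is the order of its *square*, and then discards this term. In Corollary 3.4 with $\alpha=0$, the initial filter has norm $\tilde\Theta(n^{-1})$, while its learned noise component has norm $\tilde O(n^{-2})$.

## 4 Overview of Proof Technique

**Main challenges.** The intercept comes from a relative difference of order $n^{-1/2}$ between the classes, so estimates up to constant factors cannot detect it. Individual neurons fluctuate on the same scale. Moreover, the ReLU gates are discontinuous and the estimates must last for polynomial time.

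### 4.1 From output weights to the intercept

Let $u_I$ be the average of $v_{j,r,q}/v_*$ over $r$, for $I=(j,q)$. On fresh noise, the normalized preactivations are within $\tilde O(\sqrt{n/d})$ of their initial values, which are approximately $\mathcal N(0,\kappa^2)$. The noise patch therefore contributes about $\kappa(u_{(+1,q)}-u_{(-1,q)})/\sqrt{2\pi}$ to the output. The main task is the following proposition.

**Proposition 4.1.** Under the assumptions of Theorem 3.2, with probability at least $1-n^{-10}$, for all $\tau\le n^K$,
$$y_if(x_i)=M(\phi_0,\tau)+\tilde O(L^{-A}),\qquad\frac{\kappa}{\sqrt{2\pi}}\big(u_{(+1,q)}-u_{(-1,q)}\big)=\Lambda\delta_q+\tilde O(\mathcal E).$$

### 4.2 Dynamics of the group averages

Suppose that the output weights, and likewise the loss derivatives, agree up to relative error $z$. We first show that almost all gates behave as they would for orthogonal noise. Averaging over both neurons and examples then cancels the first-order fluctuations, so they cost only $\tilde O(z^2)$. The initial preactivations cause a larger error, but that error is nearly the same in every group and cancels in the difference.

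### 4.3 Closing the induction

Differences between neurons and differences between examples feed each other. To break this loop, we use that the initial gate patterns of distinct examples are almost uncorrelated. This controls the *average* deviation of a neuron. That bound controls every example, which in turn controls every neuron.

## 5 Conclusion

Training the output layer of a wide ReLU CNN can raise the benign overfitting threshold by a polynomial factor. The cause is an intercept whose strength depends on both initialization scales, and our upper and lower bounds for the threshold match up to logarithmic factors. The results are asymptotic, and we have not optimized those factors. They do not settle the threshold at polylogarithmic width, for $\kappa$ outside Condition 3.1, or after super-polynomial training time.

---

## Appendix A. The Update Formula

For a sequence $X^{(t)}$, write $\dot X=(X^{(t+1)}-X^{(t)})/h$ and $\int X=h\sum_{s<t}X^{(s)}$. A superscript $0$ denotes an initial value.

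Index neurons by $\nu=(j,r)$, let $p_i=3-q_i$, and set
$$W_\nu=mv_*w_\nu,\quad a_{\nu i}=\langle W_\nu,\xi_i\rangle,\quad c_\nu=\langle W_\nu,j\mu\rangle,\quad u_{\nu p}=\frac{v_{j,r,p}}{v_*},\quad G_{li}=\frac{\langle\xi_l,\xi_i\rangle}{\sigma_p^2d}.$$
The margins are
$$M_i=y_if(x_i)=\frac1m\sum_\nu jy_i\big[u_{\nu q_i}\sigma(a_{\nu i})+u_{\nu p_i}\sigma(jy_ic_\nu)\big].$$
Let $\mathsf g(s)=1/(1+e^s)$ and $g_i=\mathsf g(M_i)$. Gradient descent is exactly
$$\begin{aligned}
\dot a_{\nu i}&=\sum_ljy_lg_lu_{\nu q_l}\sigma'(a_{\nu l})G_{li},\qquad\qquad\dot c_\nu=\frac\theta n\sum_lg_lu_{\nu p_l}\sigma'(jy_lc_\nu),\\
\dot u_{\nu p}&=\frac\lambda n\sum_{l:q_l=p}jy_lg_l\sigma(a_{\nu l})+\frac\lambda n\sum_{l:p_l=p}jy_lg_l\sigma(jy_lc_\nu).
\end{aligned}\tag{2}$$

Define $b_{\nu i}=\int u_{\nu q_i}g_i$ and $R_{\nu i}=\int u_{\nu q_i}g_i\sigma'(a_{\nu i})$. The signal–noise decomposition reads
$$\Pi(W_\nu-W_\nu^0)=\frac1{\sigma_p^2d}\sum_ljy_lR_{\nu l}\xi_l.\tag{3}$$
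Hence
$$a_{\nu i}=a^0_{\nu i}+jy_iR_{\nu i}+e_{\nu i},\qquad e_{\nu i}=\sum_ljy_lR_{\nu l}(G_{li}-\mathbf 1_{l=i}).$$

Throughout the appendices, $\varrho=L^{-A}$, $\chi_{\nu i}=\mathbf 1[a^0_{\nu i}>0]$, and $\psi(s)=\mathbb E\,\sigma(\kappa Z-s)$ for a standard normal $Z$. Condition 3.1 gives $n/\sqrt d\le\varrho\kappa\le\varrho^2$.

## Appendix B. Preliminary Lemmas

### B.1 Concentration

Besides the Hoeffding and Bernstein inequalities, we use three standard facts.

- The empirical distribution function of $N$ i.i.d. variables is uniformly within $s$ of the true one, except with probability $2e^{-2Ns^2}$ (Dvoretzky–Kiefer–Wolfowitz).
- An $\ell$-Lipschitz function of a standard Gaussian vector is within $s\ell$ of its mean, except with probability $2e^{-s^2/2}$.
- An $N\times d$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt d+s$, except with probability $e^{-s^2/2}$.

**Lemma B.1.** With probability at least $1-n^{-10}$, the following hold for all indices.

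1. We have $G_{li}-\mathbf 1_{l=i}=\tilde O(d^{-1/2})$, and the eigenvalues of $G$ lie in $[1/2,2]$. Also $|a^0_{\nu i}|\le\kappa L$, $|c^0_\nu|\lesssim\kappa\sqrt{\theta/n}$, and $\sigma_p\|\Pi W_\nu^0\|=\kappa(1+\tilde O(d^{-1/2}))$. The matrix with rows $W^0_\nu$ satisfies $\sigma_p\|W^0\|_{\rm op}\lesssim\kappa(1+\sqrt{m/d})$.
2. For fixed $j$ and $i$, the empirical distribution function of $a^0_{(j,r)i}$ over $r$ is uniformly within $\tilde O(1/n)$ of that of $\mathcal N(0,\kappa^2)$. For fixed $\nu$, with $i$ ranging over a group, the same holds with error $\tilde O(n^{-1/2})$. The empirical distribution function of $c^0_{(j,r)}$ over $r$ is within $\tilde O(m^{-1/2})$ of that of $\mathcal N(0,\kappa^2\theta/n)$.
3. For $i\ne l$, $\operatorname{av}_r(\chi_{(j,r)i}-\frac12)(\chi_{(j,r)l}-\frac12)=\tilde O(1/n)$.
4. For each label $y$ and all $s\ge0$, $\sum_{l:y_l=y}\mathbf 1[a^0_{\nu l}>s](G_{li}-\mathbf 1_{l=i})=\tilde O(\sqrt{n/d})$.

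*Proof.* There are polynomially many events. A polylogarithmic slack makes each failure probability at most $e^{-\Omega(L^2)}$.

Item 1 follows from Gaussian tails, Bernstein's inequality, the matrix bound above, and Gershgorin's theorem.

Given $\xi_i$, the variables $a^0_{\nu i}$ are i.i.d. $\mathcal N(0,\kappa^2G_{ii})$ over $\nu$. Given $W_\nu^0$, they are i.i.d. $\mathcal N(0,\sigma_p^2\|\Pi W_\nu^0\|^2)$ over $i$. Item 2 follows from the Dvoretzky–Kiefer–Wolfowitz inequality, item 1, and $m,d\ge n^2$.

In item 3, each summand has conditional mean $\frac1{2\pi}\arcsin(G_{il}/\sqrt{G_{ii}G_{ll}})=\tilde O(d^{-1/2})$ given the data. Hoeffding's inequality gives the claim.

For item 4, condition on $W^0$ and $(\xi_l)_{l\ne i}$. As $s$ varies, at most $n+1$ index sets occur. Each sum over $l\ne i$ is a centered Gaussian, and its variance is at most $2n/d$ when the corresponding submatrix of $G$ has norm at most $2$. The term $l=i$ is $\tilde O(d^{-1/2})$. ∎

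By integrating tails in item 2, we obtain, uniformly in $s\ge0$ and for every group $J$,
$$\operatorname{av}_r\sigma(a^0_{(j,r)i}-s)=\psi(s)+\tilde O(\kappa/n),\qquad\operatorname{av}_{i\in J}\sigma(a^0_{\nu i}-s)=\psi(s)+\tilde O(\kappa/\sqrt n).\tag{4}$$

### B.2 The reference dynamics

Let $k=k(\phi)=\sqrt{\lambda\phi/2}$ and define
$$\mathcal U(\phi,s)=u_0\cosh(ks),\quad\mathcal B(\phi,s)=\frac{u_0\sinh(ks)}k,\quad\mathcal M=\frac{\mathcal U\mathcal B}2,\quad\mathcal T(\phi,s)=\int_0^s\big(1+e^{\mathcal M(\phi,s')}\big)ds',$$
with $\mathcal B=u_0s$ if $k=0$. Then $\partial_s\mathcal M=\frac12u_0^2\cosh(2ks)=\frac12Q(\mathcal M)$. The functions of Section 3 are therefore characterized by
$$\mathcal T(\phi,\Gamma)=\tau,\qquad M=\mathcal M(\phi,\Gamma),\qquad U=\mathcal U(\phi,\Gamma).$$

The functions $\log\cosh\sqrt x$ and $\log(\sinh\sqrt x/\sqrt x)$ have bounded first and second derivatives on $[0,\infty)$. This gives the following fact.

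**(S)** For $s\lesssim1$, the first and second partial derivatives in $(\phi,\log s)$ of $\log\mathcal U$ are $\tilde O(\lambda)$, and those of $\log\mathcal B$ and $\log\mathcal M$ are $\tilde O(1)$.

**Lemma B.2.** For $\phi\in[1/5,3/5]$ and $0<\tau\le2n^K$:

1. $M=O(L)$, $\Gamma=O(L)$, $U=O(\sqrt L)$, and $\mathsf g(M)=O(L/\tau)$.
2. The first and second partial derivatives in $(\phi,\log\tau)$ of $\log\Gamma$ and $M$ are $\tilde O(1)$. Those of $\log U$ are $\tilde O(\lambda)$.
3. If $\tau\ge L^2$, then $M\ge1$, $\Gamma\ge1/2$, and $\partial_\phi U\ge\lambda/8$.

*Proof.* From (1),
$$\tau=\int_0^M\frac{2(1+e^s)}{Q(s)}ds,\qquad\Gamma=\int_0^M\frac{2\,ds}{Q(s)},\qquad Q(s)\le1+3s.\tag{5}$$
Thus $M=O(L)$ and $U^2\le Q(M)=O(L)$. If $u_0=1$, then $\Gamma\le2M$. Otherwise $\lambda=1$, so $Q(s)\ge\max\{u_0^2,s\}$. Since $u_0\ge\kappa\ge n^{-K}$, we again get $\Gamma=O(L)$. As $\mathsf g(M)$ decreases in time, $\tau\mathsf g(M)\le\Gamma$. This proves item 1.

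For item 2, write
$$\log\mathcal T(\phi,s)=\log s+\log\int_0^1\big(1+e^{\mathcal M(\phi,xs)}\big)dx.$$
Its derivative in $\log s$ is at least $1$. The first and second partial derivatives of the last term are weighted averages and covariances of derivatives of $\log(1+e^{\mathcal M})$. At $s=\Gamma$ they are $\tilde O(1)$ by (S) and item 1. Implicit differentiation gives the claim for $\log\Gamma$, and the chain rule gives the rest.

If $\tau\ge L^2$, item 1 gives $M\ge1$, and (5) gives $\Gamma\ge1/2$. The first integrand in (5) is nonincreasing in $\phi$, so $\partial_\phi M\ge0$. Differentiating $U^2=(u_0^2+Q(M))/2$ and using $U^2\le Q(M)\le4M$, we get
$$\partial_\phi U\ge\frac{\lambda M^2}{UQ(M)}\ge\frac\lambda8.\qquad∎$$

## Appendix C. Proof of the Training Dynamics

We work on the event of Lemma B.1, at times $\tau\le n^K$.

### C.1 The induction hypothesis

Set
$$\zeta=n^{-1/2}+\theta_*+\omega,\qquad z=L^{A'}\zeta,\qquad\varepsilon=z^2+\theta_*+\frac{nz}{\kappa\sqrt d}.$$
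The constant $A'$ is fixed in Section C.5. Until then, the exponents hidden in $\tilde O$ depend on neither $A$ nor $A'$. We take $A$ large compared with $A'$ and these exponents. Then every $\tilde O(z)$ term below is $o(1)$, and
$$h\le1/n\le\varepsilon\le3\zeta\le9\varrho,\qquad z^2\le\zeta,\qquad\varrho z\le\zeta.$$

Let $g=\operatorname{av}_ig_i$ and $\hat u=u_0\exp(k(\phi_0)\int g)$. The sequence $\hat u$ is nondecreasing, and $\kappa\le\varrho\hat u$. In Sections C.1–C.4 we assume the following at all steps up to $t$, and we draw conclusions for those steps.

- **(H1)** $|\log(g_i/g_l)|\le z$ and $|\log(u_{\nu q}/u_{\nu'q'})|\le z$ for all indices with $q,q'\in\mathcal P$.
- **(H2)** $\hat u/4\le u_{\nu q}\le2\hat u\le L$ for $q\in\mathcal P$, and $\int g\le L^2$. In the fixed-position model, also $u_0/2\le u_{\nu1}\le2u_0$.
- **(H3)** $|e_{\nu i}|\le\kappa\zeta$.

Under these hypotheses the $b_{\nu i}$ are all $\tilde O(\hat u)$, and they agree up to factors $1+O(z)$.

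For $I=(j,q)$, write $-I=(-j,q)$. Let $u_I=\operatorname{av}_ru_{(j,r)q}$, and let $g_I$ and $M_I$ be the averages of $g_i$ and $M_i$ over $i\in I$. Put
$$b_{IJ}=\int u_Ig_J,\qquad b_I=b_{II},\qquad\Gamma_I=\int g_I,\qquad k_I=k(\phi_I).$$
By (H1) and (H2), $u_0e^{k_I\Gamma_I}=(1+\tilde O(z))\hat u$.

**Lemma C.1 (Forced intertwined sequences).** Suppose $X^0=Y^0=0$ and
$$\dot X=k_I^2g_IY+g\hat uf_1,\qquad\dot Y=g_IX+g\hat uf_2.$$
Then $|X|+|Y|\lesssim\hat u\int g(|f_1|+|f_2|)$.

*Proof.* Since $k_I\le1$, the quantity $N=|X|+k_I|Y|$ satisfies
$$N^{(t+1)}\le e^{hk_Ig_I}N^{(t)}+hg\hat u(|f_1|+|f_2|).$$
Iterating and using $u_0e^{k_I\Gamma_I}=(1+o(1))\hat u$ gives $N\le2\hat u\int g(|f_1|+|f_2|)$. Summing the equation for $Y$ and using $\int g\le L^2$ completes the proof. ∎

### C.2 The ReLU gates

The activations that orthogonal noise would produce are
$$\hat a_{\nu i}=\begin{cases}\sigma(a^0_{\nu i})+\chi_{\nu i}b_{\nu i},&y_i=j,\\ \sigma(a^0_{\nu i}-b_{\nu i}),&y_i=-j.\end{cases}$$
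Let $E$ be the maximum of $|e_{\nu i}|$ over all indices and all steps up to the current one.

**Lemma C.2.** We have $E\lesssim nz\hat u/\sqrt d$. Moreover, for $q\in\mathcal P$,
$$\dot u_{\nu q}=\frac\lambda n\sum_{i:q_i=q}jy_ig_i\hat a_{\nu i}+\lambda g\hat u\,\iota_{\nu q},\qquad M_i=\frac1m\sum_\nu jy_iu_{\nu q_i}\hat a_{\nu i}+\tilde O(\varepsilon),\tag{6}$$
where $|\iota_{\nu q}|\lesssim\zeta$ and $\operatorname{av}_r|\iota_{(j,r)q}|\lesssim\varepsilon$.

*Proof.* We first consider one pair $(\nu,i)$ and drop the indices.

Suppose $y_i=j$. If $a^0>E$, the gate is always open, so $R=b$. If $a^0<-E$, induction over the steps shows that it is always closed, so $R=0$. In the remaining case, both $\sigma(a)$ and $\hat a$ lie in $[0,b+2E]$.

Suppose $y_i=-j$. Then $R\le b$, and $R$ increases only at steps where $R\le a^0+E$. If $R<b$, the gate was closed at some earlier step, so $R\ge a^0-E$. Therefore
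$$|R-\min\{b,\sigma(a^0)\}|\le E+\tilde O(h\hat u).$$
If $R=b$, then $|\sigma(a)-\hat a|\le E$. If $R<b$, then both $\sigma(a)$ and $\hat a$ lie in $[0,2E]$.

In all cases,
$$|\sigma(a_{\nu i})-\hat a_{\nu i}|\lesssim E+\hat u\,\mathbf 1[|a^0_{\nu i}|\le E].\tag{7}$$

Next we bound $E$. Fix $\nu$, and let $\bar b$ be any one of the $b_{\nu l}$. Set $R_l^*=\bar b\chi_{\nu l}$ if $y_l=j$, and $R^*_l=\int_0^{\bar b}\mathbf 1[a^0_{\nu l}>s]\,ds$ otherwise. By (H3) and Lemma B.1(2), only $\tilde O(n\zeta)$ indices $l$ have $|a^0_{\nu l}|\le E$. The case analysis therefore gives
$$\sum_l|R_{\nu l}-R_l^*|\lesssim n(z\hat u+E).$$
Apply Lemma B.1(4) to $R^*$ and Lemma B.1(1) to $R-R^*$. Taking the maximum over indices and past steps yields
$$E\lesssim\hat u\sqrt{n/d}+\frac n{\sqrt d}(z\hat u+E).$$
Since $n/\sqrt d\le\varrho^2$, the last $E$ can be absorbed. Hence $E\lesssim nz\hat u/\sqrt d\le\kappa\varepsilon\hat u$.

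By Lemma B.1(2), the right side of (7) has average $\tilde O(\varepsilon\hat u)$ over $r$ and average $\tilde O(\zeta\hat u)$ over $i$.

It remains to bound the signal terms. In the random-position model, (2) gives $|c_\nu|\lesssim\kappa\sqrt{\theta/n}+\theta\hat u\lesssim\varepsilon\hat u$. In the fixed-position model,
$$|c_\nu|\lesssim\bar c:=\kappa\sqrt{\theta/n}+\theta u_0\le2\varrho u_0.\tag{8}$$
In that model the signal does not enter $\dot u_{\nu2}$, and it contributes $\tilde O(u_0\bar c)=\tilde O(\theta_*+1/n)$ to each margin. This proves (6). ∎

### C.3 The group averages

Define
$$F_I=\phi_Ig_I\psi(0)-\phi_{-I}g_{-I}\psi(b_{I,-I}),\qquad H_I=u_I\psi(0)-u_{-I}\psi(b_{-I,I}).$$

**Lemma C.3.** For every group $I$,
$$\dot u_I=k_I^2g_Ib_I+\lambda F_I+\tilde O(\lambda\varepsilon g\hat u),\qquad M_I=\tfrac12u_Ib_I+H_I+\tilde O(\varepsilon),\qquad g_I=\mathsf g(M_I)(1+\tilde O(\varepsilon)).$$

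*Proof.* Fix $I=(j,q)$ and $J\in\{I,-I\}$, and abbreviate $\nu=(j,r)$ to $r$. Consider the array $(\hat a_{ri})$ with $r\le m$ and $i\in J$. Let $\Psi=\psi(0)+b_I/2$ if $J=I$, and $\Psi=\psi(b_{IJ})$ otherwise.

By (H1), Lemma B.1(2) and (4), every row average and every column average is $\Psi+\tilde O(z\hat u)$. For $J=-I$, the error is only $\tilde O(\kappa z)$. Indeed, $\sigma(a^0_{ri}-b_{ri})$ and $\sigma(a^0_{ri}-b_{IJ})$ both vanish unless $b_{IJ}\le2\kappa L$.

We claim that the average of the whole array is $\Psi+\tilde O(z^2\hat u)$. Write
$$b_{ri}=b_{IJ}+x_r+x_i'+\tilde O(z^2\hat u),\qquad x_r=\int(u_{rq}-u_I)g_J,\qquad x_i'=\int u_I(g_i-g_J).\tag{9}$$
Both $x_r$ and $x_i'$ are $\tilde O(z\hat u)$ and have average zero. Expand $\hat a_{ri}$, as a function of $b_{ri}$, around $b_{IJ}$.

- The constant term has average $\Psi+\tilde O(\hat u/n)$.
- The coefficient of the linear term is $\chi_{ri}$ or $-\mathbf 1[a^0_{ri}>b_{IJ}]$. Its row and column averages are constant up to $\tilde O(n^{-1/2})$. By (9), the linear term has average $\tilde O(z^2\hat u)$.
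- A remainder occurs only if $J=-I$ and $a^0_{ri}$ lies between $b_{ri}$ and $b_{IJ}$. This forces $b_{IJ}\le2\kappa L$. The remainder is then $\tilde O(\kappa z)$, and it occurs on a fraction $\tilde O(z)$ of the array.

This proves the claim. Now average the equations (6). Replacing $g_i$ by $g_J$, or $u_{rq}$ by $u_I$, costs only the covariance of two quantities that each fluctuate at order $z$. This gives the first two formulas.

The column averages also give $M_i-M_I=\tilde O(z)$ for $i\in I$. The third formula follows by Taylor expansion, using $|\mathsf g''|\le\mathsf g$ and $|(\log\mathsf g)'|\le1$. ∎

Let $\Delta$ be $\omega$ plus the maximum of $|\log(g_I/g_{I'})|$ and $|\log(u_I/u_{I'})|$ over all groups and all steps up to $t$. Call a family $(\alpha_I)$

- *regular* if $|\alpha_I|\lesssim1$ and $|\alpha_I-\alpha_{I'}|\lesssim\Delta+\varepsilon$;
- *small* if $|\alpha_I|\lesssim\varrho$ and $|\alpha_I-\alpha_{I'}|\lesssim\varrho\Delta+\varepsilon$.

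Every $\tilde O(\varepsilon)$ family is small, and every small family is regular. Smallness is preserved by sums, time averages, multiplication by a regular family, and the maps $\alpha\mapsto e^\alpha-1$ and $\alpha\mapsto\log(1+\alpha)$.

**Lemma C.4.** We have $\Delta\lesssim\omega+\varepsilon$, and
$$u_I=U(\phi_I,\tau)e^{\lambda\cdot\text{small}},\qquad\Gamma_I=\Gamma(\phi_I,\tau)e^{\text{small}}.$$
Both $M_I$ and $\frac12u_Ib_I$ equal $M(\phi_I,\tau)+\text{small}$.

*Proof.* We have $0\le\psi(s)\le\kappa$ and $|s\psi'(s)|\le\kappa$ for $s\ge0$. The second bound gives $|\psi(s)-\psi(s')|\le\kappa|\log(s/s')|$. Since $\kappa\le\varrho u_0$, the families $F_I/(g\hat u)$ and $H_I$ are small.

Let $\mathcal U_I,\mathcal B_I,\mathcal M_I$ be the reference functions evaluated at $(\phi_I,\Gamma_I)$. By (S) and (H2), these families are regular, and so is $\hat u/\mathcal U_I$. Set $X_I=u_I-\mathcal U_I$ and $Y_I=b_I-\mathcal B_I$. Lemma C.3 and a one-step Taylor expansion of $\cosh$ and $\sinh$ give
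$$\dot X_I=k_I^2g_IY_I+\lambda F_I+\tilde O(\lambda\varepsilon g\hat u),\qquad\dot Y_I=g_IX_I+\tilde O(\lambda hg\hat u).$$
By Lemma C.1, $|X_I|+|Y_I|\lesssim\lambda\varrho\hat u$.

Subtract the equations for $I$ and $I'$. The pair $(X_I-X_{I'},Y_I-Y_{I'})$ solves the system of Lemma C.1 with $|f_1|+|f_2|\lesssim\lambda(\varrho\Delta+\varepsilon)$. Hence $X_I$ and $Y_I$ are $\lambda\hat u$ times small families. Together with Lemma C.3, this gives
$$u_I=\mathcal U_Ie^{\lambda\cdot\text{small}},\qquad\tfrac12u_Ib_I=\mathcal M_I+\text{small},\qquad M_I=\mathcal M_I+\text{small}.$$

The function $\log\mathsf g$ has bounded first and second derivatives, so $g_I=\mathsf g(\mathcal M_I)e^{\text{small}}$. In one step, $\mathcal T(\phi_I,\Gamma_I)$ therefore increases by
$$hg_I(1+e^{\mathcal M_I})(1+\tilde O(h))=h(1+\text{small}).$$
Summing gives $\mathcal T(\phi_I,\Gamma_I)=\tau e^{\alpha_I}$ for a small family $\alpha$. Thus $\Gamma_I,\mathcal U_I,\mathcal M_I$ are the values of $\Gamma,U,M$ at $(\phi_I,\tau e^{\alpha_I})$.

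By Lemma B.2(2), shifting $\log\tau$ by $\alpha_I$ changes $\log\Gamma$ and $M$ by $\alpha_I$ times a regular family. It changes $\log U$ by $\lambda\alpha_I$ times a regular family. This proves the stated formulas.

Comparing these formulas for two groups gives $\Delta\lesssim\omega+\varrho\Delta+\varepsilon$. The term $\varrho\Delta$ can be absorbed. ∎

### C.4 Individual neurons and examples

**Lemma C.5.** For $I=(j,q)$, all $i,l\in I$ and all $r$,
$$|M_i-M_l|\lesssim\zeta,\qquad|u_{(j,r)q}-u_I|\lesssim\lambda\zeta\hat u.$$

*Proof.* Use (9) with $J=I$. Let $b_{Ii}=\int u_Ig_i=b_I+x_i'$, and define
$$\rho_r=\operatorname{av}_{i\in I}\Big(\chi_{ri}-\frac12\Big)\frac{g_ib_{Ii}}{g\hat u}.$$
Then
$$\operatorname{av}_{i\in I}g_i\chi_{ri}b_{ri}=\tfrac12g_I(b_I+x_r)+g\hat u\big(\rho_r+\tilde O(z^2)\big).$$
The other activation terms in (6) are $\sigma(a^0_{ri})$ and those of the opposite class. By (4) and the row estimates in Lemma C.3, they contribute $\lambda(F_I+\tilde O(\kappa zg))$ to $\dot u_{rq}$. Here $\kappa z\le\zeta\hat u$. Subtracting the equation for $u_I$, we find
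$$\dot u_{rq}-\dot u_I=k_I^2g_Ix_r+\lambda g\hat u\,\tilde O(|\rho_r|+\zeta),\qquad\dot x_r=g_I(u_{rq}-u_I).$$
Lemma C.1 yields
$$|u_{rq}-u_I|+|x_r|\lesssim\lambda\hat u\Big(\zeta+\int g|\rho_r|\Big).\tag{10}$$

*The average neuron.* The weights in $\rho_r$ are $\tilde O(1)$ and do not depend on $r$. Expanding the square and applying Lemma B.1(3) gives $\operatorname{av}_r\rho_r^2\lesssim1/n$. So the left side of (10) has average $\tilde O(\zeta)$ over $r$.

*Every example.* Substitute this bound and (9) into (6), and use the column estimates in Lemma C.3. For every $i\in I$,
$$M_i=\tfrac12u_Ib_{Ii}+H_I+\tilde O(\zeta).\tag{11}$$
Let $D=b_{Ii}-b_{Il}$. At a step where $D\ge0$, (11) gives $M_i\ge M_l-\tilde O(\zeta)$. Hence $\dot D=u_I(g_i-g_l)\le\tilde O(\zeta g)$ at that step.

Sum from the last step at which $D\le0$, and note that this step itself adds at most $\tilde O(h)$. We get $D\le\tilde O(h+\zeta\int g)=\tilde O(\zeta)$. By symmetry $|D|\lesssim\zeta$, and (11) gives $|M_i-M_l|\lesssim\zeta$.

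*Every neuron.* The weights in $\rho_r$ are now constant in $i$ up to relative error $\tilde O(\zeta)$. Lemma B.1(2) gives $|\rho_r|\lesssim\zeta$ for every $r$, and (10) completes the proof. ∎

### C.5 Proof of Proposition 4.1

The hypotheses hold at $t=0$, because Lemma B.1 and (4) give $|M_i^0|\lesssim\kappa/\sqrt n$. Suppose they hold up to step $t$. We check that they then hold with room to spare.

- **(H1).** By Lemmas C.4 and C.5, all the logarithmic ratios are at most $L^{C_1}\zeta$, where $C_1$ depends on neither $A$ nor $A'$. Fix $A'=C_1+1$. These ratios are then at most $z/L$.
- **(H2).** We have $u_{\nu q}=(1+o(1))\mathcal U_I$, so $u_{\nu q}/\hat u\in[\frac12-o(1),1+o(1)]$. Lemmas B.2 and C.4 give $\hat u=O(\sqrt L)$ and $\int g=O(L)$. In the fixed-position model, (2) and (8) give
$$u_{\nu1}=u_0+\tilde O(\lambda\bar c)=u_0(1+\tilde O(\varrho)).\tag{12}$$
- **(H3).** Lemma C.2 gives $E\lesssim\kappa\varrho z$, so $E=o(\kappa\zeta)$.

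By (2), one further step changes $\log u_{\nu p}$, $\log g_i$, $\log\hat u$ and $\int g$ by $\tilde O(h)=o(\zeta)$. It changes $e_{\nu i}$ by $\tilde O(hn/\sqrt d)=o(\kappa\zeta)$. So the hypotheses hold at step $t+1$, and therefore for all $\tau\le n^K$.

From now on $A'$ is an absolute constant, which we absorb into $\tilde O$. The margin estimate in Proposition 4.1 follows from Lemmas B.2, C.4 and C.5. Lemma C.4 and Taylor's formula, with $\omega^2\le\varepsilon$, give
$$u_{(+1,q)}-u_{(-1,q)}=\partial_\phi U(\phi_0,\tau)\,\delta_q+\tilde O\big(\lambda(\varrho\omega+\varepsilon)\big).$$
Finally,
$$\beta\varepsilon\lesssim\beta\zeta^2+\beta\theta_*+\lambda\zeta n/\sqrt d\lesssim\mathcal E,$$
because $\beta,\theta_*,\omega\le\varrho$ and $\lambda n/\sqrt d\le\varrho\beta$. Multiplying the difference of output weights by $\kappa/\sqrt{2\pi}$ proves the proposition. ∎

## Appendix D. Test Error Analysis

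### D.1 Proof of Theorem 3.2

The convergence statement follows from Proposition 4.1 and Lemma B.2, since
$$\log(1+e^{-M_i})\le e^{-M_i}\le3\mathsf g(M)=O(L/\tau).$$
The bounds on $S$ and $\Lambda$ follow from Lemma B.2 and $8\sqrt{2\pi}<21$.

For a test point, put $p=3-q$ and write $f(x)=ys_y+N(\xi)$, where
$$s_y=\operatorname{av}_r\big[u_{(y,r)p}\sigma(c_{(y,r)})-u_{(-y,r)p}\sigma(-c_{(-y,r)})\big],\qquad N(\xi)=\frac1m\sum_\nu ju_{\nu q}\sigma(\langle W_\nu,\xi\rangle).$$

**Signal part.** Each $c_\nu$ is strictly increasing, so it equals zero at no more than one step. At every other step, exactly one label class contributes to $\dot c_\nu$. Lemmas C.4 and C.5, together with (12), give the following, where $I$ is any group.

- In the random-position model, $c_\nu=c_\nu^0+\gamma+\tilde O(\varrho\theta)$ with $\gamma=\theta b_I/2$. Every $u_{\nu p}$ equals $u_I+\tilde O(\lambda\zeta)$, and $u_I\gamma=S+\tilde O(\varrho\theta)$.
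- In the fixed-position model, $c_\nu=c^0_\nu+\gamma+\tilde O(\varrho\theta u_0)$ with $\gamma=\theta u_0\Gamma/2$, and $u_0\gamma=S$. Replacing $u_{\nu1}$ by $u_0$ changes $s_y$ by $\tilde O(\lambda\bar c^2)=\tilde O(\beta/n+\varrho\theta_*)$.

For a centered Gaussian $c$, we have $\mathbb E\sigma(c+\gamma)-\mathbb E\sigma(-c-\gamma)=\gamma$. By Lemma B.1(1) and (2), the empirical version of this identity has error $\tilde O(\kappa\sqrt{\theta/(nm)})=\tilde O(d^{-1/2})$, uniformly in $\gamma$. In both models, therefore,
$$s_y=S+\tilde O\big(\varrho\theta_*+\beta\zeta/\sqrt n+d^{-1/2}\big)=S+\tilde O(\mathcal E).\tag{13}$$

**Noise part.** By (3), $\|G\|_{\rm op}\le2$ and $R_{\nu l}\lesssim1$, each $\langle W_\nu-W_\nu^0,\xi\rangle$ is a centered Gaussian with standard deviation $\tilde O(\sqrt{n/d})$. Let $N_0$ be $N$ with each $W_\nu$ replaced by $W^0_\nu$, keeping the trained output weights. A union bound gives $N-N_0=\tilde O(\sqrt{n/d})$, except with probability $n^{-11}$.

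By Lemma B.1(1),
$$\mathbb E_\xi N_0=\frac1m\sum_\nu ju_{\nu q}\frac{\sigma_p\|\Pi W^0_\nu\|}{\sqrt{2\pi}}=\frac\kappa{\sqrt{2\pi}}\big(u_{(+1,q)}-u_{(-1,q)}\big)+\tilde O(d^{-1/2}).$$
As a function of the standard Gaussian vector that generates $\xi$, the Lipschitz constant of $N_0$ is at most
$$\frac{\sigma_p}m\|W^0\|_{\rm op}\Big(\sum_\nu u_{\nu q}^2\Big)^{1/2}\lesssim\kappa(m^{-1/2}+d^{-1/2})\le2\varrho\sqrt{n/d}.\tag{14}$$
Gaussian concentration and Proposition 4.1 give $N(\xi)=\Lambda\delta_q+\tilde O(\mathcal E)$ with probability at least $1-n^{-10}$. Together with (13), this proves the theorem. ∎

### D.2 Proof of Theorem 3.3

With probability $1-o(1)$ we have $\omega\le L/\sqrt n$, so Theorem 3.2 applies conditionally on the labels and positions. By the central limit theorem, the variables $\sqrt n\,\delta_q$ converge jointly to independent $\mathcal N(0,1/|\mathcal P|)$ variables.

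Let $C_0$ bound all exponents hidden in Theorem 3.2 and (13). Put $C=C_0+2$ and take $A\ge C$.

**Benign overfitting.** Under the stated hypothesis, both $\Lambda\delta_q$ and the remainder are $o(\theta_*)$, uniformly in $t$. Since $S\ge\theta_*/4$, we have $yf(x)>0$ with probability at least $1-n^{-10}$.

**Critical window.** If $\beta\ge L^Cn/\sqrt d$, the remainder is $o(S+\Lambda/\sqrt n)$. Along any subsequence on which $\sqrt nS/\Lambda$ converges in $[0,\infty]$, the ratio
$$\frac{\big|S-\Lambda|\delta_q|\big|}{S+\Lambda/\sqrt n}$$
converges in law to an almost surely positive variable. So with probability $1-o(1)$, the remainder does not affect the sign of $yS+\Lambda\delta_q$ for any $y$ and $q$. This sign is $y$ if $S>\Lambda|\delta_q|$, and it is $\operatorname{sign}\delta_q$ otherwise. The formula for the error follows, and so does its limiting law.

**Harmful overfitting.** Suppose first that $\beta\ge L^Cn/\sqrt d$. Then $S$ and the remainder are $o(\beta/\sqrt n)$ uniformly in $t$, while $\Lambda\ge\beta/21$. With probability $1-o(1)$, the prediction is therefore $\operatorname{sign}\delta_q$ on all but an $n^{-10}$ fraction of test points, and the error is $1/2+O(n^{-10})$.

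Suppose instead that $\beta<L^Cn/\sqrt d$. Then $\theta_*\le2L^{-C}\sqrt{n/d}$, and (13) gives $\max_y|s_y|=o(\sqrt{n/d})$. Since $\sigma(s)-\sigma(-s)=s$,
$$N(\xi)-N(-\xi)=\langle V,\xi\rangle,\qquad V=\frac1m\sum_\nu ju_{\nu q}\Pi W_\nu.$$

By (3), the learned part of $V$ is $(\sigma_p^2d)^{-1}\sum_ly_lt_l\xi_l$, where $t_l=\frac1m\sum_\nu u_{\nu q}R_{\nu l}$. The proof of Lemma C.2 shows that $R_{\nu l}=b_{\nu l}$ for a fraction at least $\frac12-\tilde O(\zeta)$ of the neurons with $j=y_l$. Thus, whenever $q_l=q$ and $I=(y_l,q)$,
$$t_l\ge\tfrac12u_Ib_I-o(1)\ge1-o(1).$$
The eigenvalues of $G$ are at least $1/2$, and the initial part of $\sigma_pV$ is bounded in norm by (14). Hence $\sigma_p\|V\|\ge c\sqrt{n/d}$ for an absolute constant $c>0$.

It follows that, with probability $1-o(1)$ over $\xi$, at least one of $|N(\xi)|$ and $|N(-\xi)|$ exceeds $\max_y|s_y|$. By symmetry, $|N(\xi)|$ does so with probability at least $1/2-o(1)$. On that event the prediction does not depend on $y$, so $\mathrm{err}(t)\ge1/4-o(1)$. ∎

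### D.3 Proof of Corollary 3.4

Here $\tilde v=n^{-2}$. For these values of $d,m,\mu$, a fixed failure probability and a polynomial horizon, the main condition of Shang et al. is implied by the following inequalities with a sufficiently large constant $C'$:

- $n^3\ge C'\max\{n^{9/4},n^2L\}L^2$ and $\min\{n,m\}\ge C'L$;
- $\sigma_0\le n^{-5/2}/C'$;
- $C'\sigma_0\sqrt{nL}\le v_0\le\big(C'\sqrt L\max\{n^{9/2}\sigma_0,n\}\big)^{-1}$;
- $\eta\le n^{-3-4\alpha}/C'$.

All of them hold for large $n$. Their benign hypotheses hold because $n\|\mu\|^4/d=n^{1/2}$ and $mv_0^2\|\mu\|^2=n^{1/4+2\alpha}\ge n^{3/20}$.

With both layers trained, $\kappa=L^{-A-1}u_0$ and $u_0=\min\{1,n^\alpha\}$, so Condition 3.1 holds. Moreover,
$$\sqrt{n/d}=n^{-1},\qquad n^{-17/20}\le\theta_*\le\theta=n^{-3/4},\qquad\beta/\sqrt n\ge L^{-A-1}n^{-7/10}.$$
The harmful part of Theorem 3.3 gives item 1.

With a frozen output layer, $\kappa=L^{-A-1}n^{\alpha-|\alpha|}$ and Condition 3.1 still holds. Since $\beta=0$, the benign part of Theorem 3.3 gives item 2.

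For item 3, choose the discarded examples using only their labels and positions. With probability $1-o(1)$, at most $4n\omega\le4L\sqrt n$ examples are removed. The normalized parameters change by factors $1+o(1)$, so Condition 3.1 still holds, now with $\omega=0$. Theorem 3.2 gives
$$yf(x)=S+\tilde O(n^{-1}+\varrho\theta_*)>0$$
with probability $1-o(1)$ over the test point. ∎
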